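# Norm convergence of distributed interpolatory estimators: an exact condition on the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies distributed set membership estimation of a parameter belonging to an infinite-dimensional Hilbert space. The agents take linear measurements with independent bounded errors and run either of the two projection algorithms of Farina, Garulli and Giannitrapani. The main contribution is a characterization of the noise distributions for which the estimates converge in norm, almost surely, for every sequence of regressors. The condition involves only the behavior of the distribution near the two noise bounds. It holds for uniform noise and fails for binary noise. Whenever it fails, there are regressors for which, almost surely, the feasible set reduces to the true parameter and yet the error of every agent stays bounded away from zero. The convergence result is applied to distributed kernel regression.

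## 1 Introduction

In set membership estimation, every measurement affected by a bounded error confines the unknown parameter to a set. An estimator is called interpolatory if it returns a point in the intersection of all these sets [1]. When the errors are also random and come close to their bounds, the intersection shrinks to the true parameter under suitable excitation, and its size has been quantified for finite-dimensional models [2, 3].

For networks of agents, Farina, Garulli and Giannitrapani [4] proposed an incremental and a distributed algorithm, in which each agent projects on the intersection of all its past measurement sets. They proved that in $\mathbb R^n$ both algorithms converge to a point of the global feasible set, whatever the noise realization. The analysis was later extended to time-varying and asynchronous networks [5]. The proofs in [4] extract a convergent subsequence from a bounded sequence, a step which is not available when the unknown is a spatial field or an infinite impulse response.

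In a Hilbert space, alternating projections on two intersecting convex sets converge weakly [6], but Hundal showed that they may fail to converge in norm [7] (see [8] for recent examples). The known sufficient conditions are geometric. They require an interior point, compactness or metric regularity [9], or symmetry of the sets, either exact [10] or up to a uniform factor [11]. The results for varying sets are of the same nature. Online projections on strips converge in norm under an interior point assumption [12, 13]. The stability theorems of [14] require the sets to converge uniformly on bounded regions, and [15] deals with decreasing sequences of linear contractions. Feasible sets generated by noisy data generally have none of these properties.

This paper asks whether *the randomness of the noise can take the place of such geometric assumptions, and for which noise distributions*. A complete answer is given for independent, identically distributed errors. If the distribution satisfies an explicit inequality near the two bounds, both algorithms converge in norm almost surely, for every network and all regressors (Theorem 1). If it does not, then on every network there are regressors for which norm convergence fails almost surely, although the data identify the parameter exactly (Theorem 2). For binary noise, this gives an example of Hundal's type in which the orientation of every constraint is decided by a fair coin. The same condition also characterizes a dimension-free error bound in $\mathbb R^n$ (Corollaries 1 and 2).

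Section 2 introduces the condition on the noise and recalls the algorithms. Sufficiency and necessity are proved in Section 3. Kernel regression is treated in Section 4, and Section 5 contains concluding remarks.

## 2 Problem formulation

### 2.1 Preliminaries

Throughout the paper, $H$ is a real separable Hilbert space. The projection $P_Z[p]$ of a point $p$ on a nonempty closed convex set $Z$ satisfies
$$\langle p-P_Z[p],\,z-P_Z[p]\rangle\le 0,\qquad z\in Z. \tag{1}$$

Let $w$ be a random variable with distribution $\nu$ on $[-1,1]$. For a sign $\sigma=\pm1$, define the *slack* $\eta^\sigma=1+\sigma w$ and its distribution function $F_\sigma(s)=\mathbb P(\eta^\sigma\le s)$.

**Definition 1** (Regular noise). The distribution $\nu$ is *regular* if there exists $K\ge2$ such that
$$F_\sigma(s/K)\le\tfrac12F_{\sigma'}(s)\qquad\text{for all } s\in(0,2]\text{ and all signs }\sigma,\sigma'. \tag{2}$$
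Otherwise it is *irregular*. ∎

For $\sigma=\sigma'$, condition (2) prevents the mass from accumulating at a bound. For $\sigma\ne\sigma'$, it requires the two bounds to be approached at comparable rates.

The condition holds whenever $F_+(s)$ and $F_-(s)$ are both within constant factors of $s^b$, for some $b>0$. This includes the uniform distribution, with $K=2$, and Gaussian distributions conditioned on $[-1,1]$. It fails if there is an atom at a bound, as for binary or saturated noise. It also fails if the two exponents differ, as for the density $(1+w)/2$.

### 2.2 Set membership estimation

A network of $N$ nodes has to estimate $\theta^\star\in H$. At time $k=1,2,\dots$, node $i$ observes
$$y_i(k)=\langle\varphi_i(k),\theta^\star\rangle+w_i(k),\qquad |w_i(k)|\le1, \tag{3}$$
where the regressor $\varphi_i(k)\in H$ is known to the node. Other noise bounds can be reduced to this case by scaling. The measurement sets, the local feasible sets and the global asymptotic feasible set are
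$$M_i(k)=\{\theta:|\langle\varphi_i(k),\theta\rangle-y_i(k)|\le1\},\qquad X_i(k)=\bigcap_{h\le k}M_i(h),\qquad X=\bigcap_{i,k}X_i(k). \tag{4}$$

Starting from deterministic points $x_i(0)$, both algorithms of [4] compute $x_i(k)=P_{X_i(k)}[z_i(k)]$. They differ in the choice of $z_i(k)$.

#### 2.2.1 Incremental algorithm

A single estimate is passed along a cycle:
$$z_1(k)=x_N(k-1),\qquad z_i(k)=x_{i-1}(k),\quad i=2,\dots,N. \tag{5}$$

#### 2.2.2 Distributed algorithm

Each node averages the previous estimates:
$$z_i(k)=\sum_{j=1}^Na_{ij}x_j(k-1). \tag{6}$$

**Remark 1.** If only finitely many distinct regressors occur, the estimates move in a finite-dimensional space and [4] applies. Otherwise, the geometric assumptions recalled in Section 1 fail already in the simplest case. For orthonormal regressors and uniform noise, $X-\theta^\star$ is the box $\{x\in\ell^2:|x_h-w(h)|\le1\ \forall h\}$. Almost surely, this box has no interior point and no center of symmetry, and it is not boundedly compact. Moreover, the ratios $\eta^+(h)/\eta^-(h)$ are unbounded.

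## 3 Convergence analysis

Two assumptions are in force throughout this section.

**Assumption 1.** The regressors are deterministic. The errors $w_i(k)$ are independent, with common distribution $\nu$. ∎

**Assumption 2.** In (6), the matrix $(a_{ij})$ is row stochastic with positive diagonal, and its graph is strongly connected. ∎

The algorithms commute with translations. Hence, in the lemmas and in all proofs it is assumed that $\theta^\star=0$, so that
$$M_i(k)=\{x:\ \sigma\langle\varphi_i(k),x\rangle\le\eta_i^\sigma(k),\ \sigma=\pm1\},\qquad\eta_i^\sigma(k)=1+\sigma w_i(k). \tag{7}$$

### 3.1 Weak convergence

The two algorithms can be treated together. For the incremental one, set $v=(0,\dots,0,1)$ and $\omega_i=1$. For the distributed one, let $v$ be the positive probability vector with $\sum_iv_ia_{ij}=v_j$, and set $\omega_i=v_i$. Define
$$u_i(k)=z_i(k)-x_i(k),\qquad\bar x(k)=\sum_iv_ix_i(k),\qquad V(k)=\sum_iv_i\|x_i(k)\|^2,$$
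$$r(k)=\max_i\|x_i(k)-\bar x(k)\|,\qquad R=\max_i\|x_i(0)\|.$$
In both cases,
$$\bar x(k)=\bar x(k-1)-\sum_i\omega_iu_i(k). \tag{8}$$

Let primes denote a second run of the same algorithm. Expand $\|z_i-z_i'\|^2=\|(x_i-x_i')+(u_i-u_i')\|^2$, multiply by $\omega_i$ and sum over $i$. Telescoping in case (5), and Jensen's inequality in case (6), give
$$\begin{aligned}\sum_iv_i\|x_i(k)-x_i'(k)\|^2\le{}&\sum_iv_i\|x_i(k-1)-x_i'(k-1)\|^2\\&-\sum_i\omega_i\Big(2\langle u_i(k)-u_i'(k),x_i(k)-x_i'(k)\rangle+\|u_i(k)-u_i'(k)\|^2\Big).\end{aligned} \tag{9}$$
This computation is also valid for a constant sequence $x_i'\equiv p$, with $u_i'\equiv0$.

The first lemma collects the part of the argument of [4] which does not need compactness.

**Lemma 1.** *For every noise realization, the following hold.*

*(i) If $p\in X_i(k)$ for all $i$, then $\sum_iv_i\|x_i(k)-p\|^2\le\sum_iv_i\|x_i(k-1)-p\|^2$. Moreover, $V(k)$ decreases to a limit $V_\infty$ and*
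$$\sum_{j>k}\sum_i\omega_i\Big(2\langle u_i(j),x_i(j)\rangle+\|u_i(j)\|^2\Big)\le V(k)-V_\infty, \tag{10}$$
*where all the inner products are nonnegative.*

*(ii) $\|x_i(k)\|\le R$ and $\sum_{k\ge1}r(k)^2\le c_0R^2$, where $c_0$ depends only on the network.*

*(iii) All the sequences $\{x_i(k)\}$ converge weakly to one point $\hat x\in X$, and $\|x_i(k)-\hat x\|^2\to V_\infty-\|\hat x\|^2$.*

*Proof.* Part (i) follows from (9) with $x_i'\equiv p$ and from (1). The choice $p=0$ gives (10).

Projections on sets containing the origin do not increase the norm, so $\|x_i(k)\|\le R$. For the incremental algorithm, $r(k)\le\sum_i\|u_i(k)\|$ and (10) applies. For the distributed one, retaining the gap in Jensen's inequality gives
$$\sum_{i,j}v_ia_{ij}\|x_j(k-1)-z_i(k)\|^2\le V(k-1)-V(k).$$
Since $a_{ii}>0$, the sum over $k$ of $\|x_i(k)-x_j(k)\|^2$ is at most a constant times $R^2$ whenever $a_{ij}>0$. Strong connectivity yields (ii).

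Each $X_i(k)$ is weakly closed and contains all later estimates of node $i$. Since $r(k)\to0$, every weak cluster point of $\{\bar x(k)\}$ lies in $X$. By (i) and (ii), $\|\bar x(k)-p\|$ converges for each $p\in X$. Hence, for two cluster points $p,p'$, the sequence $\langle\bar x(k),p-p'\rangle$ converges, which forces $p=p'$. Finally, $\|x_i(k)\|^2\to V_\infty$, and (iii) follows. ∎

### 3.2 Regular noise

The idea is to split the decrease of $V$ among the measurements, and to show that the share of a measurement bounds the variance it contributes to the estimate.

The set $X_i(k)$ is defined by finitely many linear inequalities. Hence
$$u_i(k)=\sum_{h\le k}\sum_\sigma\lambda_{ih}^\sigma(k)\,\sigma\varphi_i(h),$$
with multipliers $\lambda_{ih}^\sigma(k)\ge0$ which vanish unless the corresponding inequality in (7) is active at $x_i(k)$. The multiplier vector of least Euclidean norm is selected, so that it is a Borel function of the noise. Define the share of measurement $(i,h)$ as
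$$D_{ih}=\omega_i\sum_{k\ge h}\sum_\sigma\lambda_{ih}^\sigma(k)\,\eta_i^\sigma(h).$$
Since $\langle u_i(k),x_i(k)\rangle=\sum_{h,\sigma}\lambda_{ih}^\sigma(k)\eta_i^\sigma(h)$, inequality (10) gives
$$\sum_{i,h}D_{ih}\le\tfrac12\big(V(0)-V_\infty\big)\le\tfrac12R^2. \tag{11}$$

**Lemma 2.** *Let two runs differ only in the error $w_i(h)$. Suppose that, for both signs, $\eta_i^\sigma(h)$ and $\eta_i'^\sigma(h)$ are within a factor $L$ of each other. Then, for every $m$,*
$$\|\bar x(m)-\bar x'(m)\|^2\le2L\,(D_{ih}+D_{ih}').$$

*Proof.* By complementary slackness and the feasibility of $x_j'(k)$ in the second run,
$$\langle u_j(k),x_j(k)-x_j'(k)\rangle\ge\sum_{l\le k}\sum_\sigma\lambda_{jl}^\sigma(k)\big(\eta_j^\sigma(l)-\eta_j'^\sigma(l)\big).$$
Only the terms with $(j,l)=(i,h)$ can be nonzero, and for them the difference of the slacks is at least $-L\eta_i^\sigma(h)$. Therefore
$$\sum_{k\le m}\sum_j\omega_j\langle u_j(k),x_j(k)-x_j'(k)\rangle\ge-LD_{ih}.$$
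The same holds with the runs exchanged. The claim follows by summing (9) over $k\le m$ and using the convexity of the squared norm. ∎

Let $q_\sigma(t)=\inf\{s:F_\sigma(s)\ge t\}$, for $t\in(0,1)$. From now on, the errors are represented as $w_i(h)=q_+(t_i(h))-1$, with $t_i(h)$ independent and uniform on $(0,1)$. Outside a countable set of values of $t$, which will be disregarded, the two slacks are
$$\eta^+=q_+(t),\qquad\eta^-=q_-(1-t). \tag{12}$$

**Lemma 3.** *If (2) holds, then $q_\sigma>0$, and $q_{\sigma'}(t')\le Kq_\sigma(t)$ for all signs whenever $t'\le2t$.*

*Proof.* Letting $s\to0$ in (2) with $\sigma=\sigma'$ gives $F_\sigma(0)=0$, so $q_\sigma>0$. Put $s=Kq_\sigma(t)$. If $s>2$, there is nothing to prove. Otherwise, $F_{\sigma'}(s)\ge2F_\sigma(q_\sigma(t))\ge2t\ge t'$. ∎

Let $\mathcal F_\ell$ be generated by the variables $t_i(h)$ with $h\le\ell$, and let
$$\delta_\ell=\sum_i\sum_{h>\ell}\mathbb ED_{ih}.$$
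By (11), $\delta_\ell\to0$ as $\ell\to\infty$.

**Lemma 4.** *If (2) holds and $C_1=242K^3$, then, for all $m$ and all $\ell\ge0$,*
$$\mathbb E\big\|\bar x(m)-\mathbb E[\bar x(m)\mid\mathcal F_\ell]\big\|^2\le C_1\delta_\ell.$$

*Proof.* By the Efron–Stein inequality [16, Theorem 3.1], the variance of a function of independent variables is at most the sum of its expected variances in each single variable, the others being frozen. Summing over coordinates extends this to $H$-valued functions. Apply it conditionally on $\mathcal F_\ell$.

Freeze all the variables except $t=t_i(h)$, and write $g(t)=\bar x(m)$ and $D(t)=D_{ih}$. It is enough to find $t_0$ such that
$$\int_0^1\|g(t)-g(t_0)\|^2dt\le C_1\int_0^1D(t)\,dt. \tag{13}$$
This will follow from a dyadic form of Hardy's inequality.

Let $I_0=(\frac14,\frac34)$ and, for $l\ge1$, let $I_l=(2^{-l-2},2^{-l-1}]$ and $I_{-l}=1-I_l$. On the union of two consecutive intervals, both $t$ and $1-t$ vary by a factor of at most $8$. By (12) and Lemma 3, Lemma 2 applies to any two points of such a union, with $L=K^3$.

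Let $b_l$ be the mean of $D$ on $I_l$, and choose $t_l\in I_l$ with $D(t_l)\le b_l$. For $t\in I_j$ with $j\ge0$, the chain $t,t_j,\dots,t_0$ gives
$$\|g(t)-g(t_0)\|\le\sqrt{2L}\Big(\sqrt{D(t)}+2\sum_{l=0}^j\sqrt{b_l}\Big).$$
Since $|I_j|\le2^{-(j-l)}|I_l|$ for $0\le l\le j$, Young's convolution inequality yields
$$\sum_{j\ge0}|I_j|\Big(\sum_{l=0}^j\sqrt{b_l}\Big)^2\le\frac{1}{(1-2^{-1/2})^2}\sum_{l\ge0}|I_l|b_l\le12\int_0^1D.$$
The same estimates hold for $j\le0$. By Minkowski's inequality, the left-hand side of (13) is at most $2L(1+2\sqrt{24})^2\int_0^1D\le C_1\int_0^1D$. ∎

The convergence theorem is obtained by comparing the actual run with one driven by reflected noise. The use of the point opposite to a later iterate comes from the theory of symmetric sets [10, 11]. The selection of times with a small residual goes back to Jones [17].

**Theorem 1.** *Let $\nu$ be regular. For both algorithms, all regressors and all initial estimates, almost surely there exists $\hat x\in X$ such that*
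$$\lim_{k\to\infty}\|x_i(k)-\hat x\|=0,\qquad i=1,\dots,N.$$

*Proof.* Fix $\ell\ge0$. Define a second run by replacing $t_i(h)$ with $1-t_i(h)$, for all $i$ and all $h>\ell$. The two runs have the same conditional distribution given $\mathcal F_\ell$, so Lemma 4 gives
$$\mathbb E\|\bar x(m)-\bar x'(m)\|^2\le4C_1\delta_\ell\qquad\text{for all }m. \tag{14}$$

By (12) and Lemma 3, $\eta_i'^{-\sigma}(h)\le K\eta_i^\sigma(h)$ for $h>\ell$. Let $K_\ell$ be the maximum of $K$ and of the finitely many ratios $\eta_i^{-\sigma}(h)/\eta_i^\sigma(h)$ with $h\le\ell$. It is almost surely finite. By (7), and since the local feasible sets are nonincreasing,
$$-x_i'(m)/K_\ell\in X_i(m)\subseteq X_i(j),\qquad j\le m.$$
Hence (1) gives $\langle u_i(j),-x_i'(m)\rangle\le K_\ell\langle u_i(j),x_i(j)\rangle$. For $k<m$, it follows from (8), (10) and the Cauchy–Schwarz inequality that
$$\langle\bar x(m)-\bar x(k),\bar x'(m)\rangle=\sum_{j=k+1}^m\sum_i\omega_i\langle u_i(j),-\bar x'(m)\rangle\le\frac{K_\ell}2\big(V(k)-V_\infty\big)+R\sqrt{Nm}\;r'(m). \tag{15}$$

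By Lemma 1, $\sum_m\mathbb E\,r'(m)^2<\infty$, and thus $\liminf_m m\,\mathbb E\,r'(m)^2=0$. Consequently, there is a deterministic sequence $m_n\to\infty$ such that $\sqrt{m_n}\,r'(m_n)\to0$ almost surely. Put
$$Z_\ell=\liminf_n\|\bar x(m_n)-\bar x'(m_n)\|.$$
By (14) and Fatou's lemma, $\mathbb EZ_\ell^2\le4C_1\delta_\ell$.

Write $\bar x'(m)=\bar x(m)+(\bar x'(m)-\bar x(m))$ on the left of (15), and pass to the limit along a subsequence which attains $Z_\ell$. Since $\|\bar x(m)\|^2\to V_\infty$ and $\bar x(m)$ converges weakly to $\hat x$,
$$V_\infty-\langle\bar x(k),\hat x\rangle\le\frac{K_\ell}2\big(V(k)-V_\infty\big)+Z_\ell\limsup_m\|\bar x(m)-\bar x(k)\|. \tag{16}$$

Letting $k\to\infty$ gives $0\le V_\infty-\|\hat x\|^2\le2RZ_\ell$. Therefore
$$\mathbb E\big(V_\infty-\|\hat x\|^2\big)\le4R\sqrt{C_1\delta_\ell}.$$
Since $\ell$ is arbitrary, $V_\infty=\|\hat x\|^2$ almost surely. Lemma 1(iii) completes the proof. ∎

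**Corollary 1.** *Let (2) hold and let all nodes start from $x_0$. Then, with $C=2000K^3$,*
$$\mathbb E\|\hat x-\theta^\star\|^2\le\|x_0-\theta^\star\|^2-\frac1C\,\mathbb E\|\hat x-x_0\|^2. \tag{17}$$

*Proof.* Let $\Delta=\|x_0\|^2-\|\hat x\|^2$. Inequality (16) with $k=\ell=0$ gives
$$\|\hat x-x_0\|^2=\Delta+2\langle\hat x-x_0,\hat x\rangle\le(1+K)\Delta+2Z_0\|\hat x-x_0\|.$$
Thus $\|\hat x-x_0\|^2\le2(1+K)\Delta+4Z_0^2$. By (11), $\mathbb EZ_0^2\le2C_1\mathbb E\Delta$. Finally, $2(1+K)+8C_1\le C$. ∎

**Remark 2.** A single centralized projection on $X$ satisfies (17) with $C=1$. Corollary 1 states that the whole infinite sequence of local projections has the same property in mean square. The constant does not depend on the dimension, the regressors, the number of nodes or the weights.

**Remark 3.** The proofs are unchanged if the errors have different distributions satisfying (2) with a common $K$. By conditioning, they also cover random regressors which are independent of the noise.

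### 3.3 Irregular noise

As in Hundal's example [7], the error will be turned slowly into ever new directions. The difficulty is that the regressors must be chosen without knowing on which side each measurement will constrain the estimate. It is overcome by using random cones which are about to collapse to the origin. Such cones are very thin, and so they select a direction by themselves.

The first step is to obtain halfspaces from strips. A *batch* is a group of $T$ measurements with the same regressor. It acts as a single measurement whose slacks $\zeta^+,\zeta^-$ are the minima of the corresponding slacks in the group. Given $s,\beta\in(0,1)$, the batch is called:

- *void*, if both slacks exceed $s$;
- *one-sided*, if one slack exceeds $s$ and the other is at most $\beta s$.

**Lemma 5.** *Let $\nu$ be irregular. For every $\beta\in(0,1)$, there exist $s\in(0,1)$ and $T$ such that a batch is nonvoid with positive probability and, given that it is nonvoid, it is one-sided with probability at least $1-\beta$.*

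*Proof.* On $(0,1)$, the function $F=F_++F_-$ is the distribution function of the smaller slack. If $F(\beta s)>(1-\beta)F(s)$ for some $s\in(0,1)$, then $T=1$ has the required property.

Otherwise, fix $\varepsilon\in(0,\frac14)$. Iterating $F(\beta s)\le(1-\beta)F(s)$ gives $\kappa\in(0,1)$ such that $F(\kappa s)\le\varepsilon F(s)$ on $(0,1)$. Condition (2) fails for $K=4/(\kappa\beta)$, at some $s_0$ and some signs $\sigma,\sigma'$. With $s=s_0/4$ and $a=F(\beta s)$, one gets
$$F_{\sigma'}(s)\le F_{\sigma'}(s_0)<2F_\sigma(\kappa\beta s)\le2\varepsilon a.$$
In particular, $a>0$ and $F_{-\sigma'}(\beta s)\ge a/2$. For $T=\lceil1/(a\sqrt\varepsilon)\rceil$,
$$\mathbb P(\zeta^{\sigma'}\le s)\le4\sqrt\varepsilon,\qquad\mathbb P(\zeta^{-\sigma'}>\beta s)\le e^{-1/(2\sqrt\varepsilon)}.$$
The sum of these bounds is less than $\beta$ when $\varepsilon$ is small. ∎

The following comparison inequality is due to Gordon [18] (see [19] for this formulation).

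**Lemma 6.** *Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ have independent standard normal entries. Let $x$ and $y$ range over compact subsets of $\mathbb R^n$ and $\mathbb R^m$, and let $\Psi(x,y)$ be continuous. Then, for every real $c$,*
$$\mathbb P\Big(\min_x\max_y\{y^\top Gx+\Psi\}<c\Big)\le2\,\mathbb P\Big(\min_x\max_y\{\|x\|g^\top y+\|y\|g'^\top x+\Psi\}\le c\Big).\qquad∎$$

The next lemma collects two facts of a kind familiar in the theory of the perceptron. The first rests on the sign symmetry used in [20]. The second is a form of the shrinking of the solution set at capacity described in [21].

**Lemma 7.** *Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\mathcal C=\{x:\langle g_h,x\rangle\ge0,\ h\le m\}$. Let $n\to\infty$ and $m/n\to\alpha\in(0,2)$.*

*(i) For any deterministic unit vector $\xi$, $\|P_{\mathcal C}[\xi]\|^2\to1-\alpha/2$ in probability.*

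*(ii) Given $\rho>0$, if $\alpha$ is close enough to $2$, then with probability tending to one any two unit vectors of $\mathcal C$ are within distance $\rho$.*

*Proof.* (i) For $S\subseteq\{1,\dots,m\}$ with $|S|<n$, let $\xi_S=\xi+\sum_{h\in S}\lambda_hg_h$ be the projection of $\xi$ on $\{g_h:h\in S\}^\perp$. Consider the $m$ numbers $\lambda_h$, for $h\in S$, and $\langle g_h,\xi_S\rangle$, for $h\notin S$. They are almost surely nonzero. Let $A_S$ be the event that they are all positive.

On $A_S$, the optimality conditions show that $P_{\mathcal C}[\xi]=\xi_S$, with active set $S$. Hence the events $A_S$ are disjoint. Changing the sign of one vector $g_h$ leaves $\xi_S$ unchanged and reverses exactly the $h$-th number. Thus $A_S$ has probability $2^{-m}$ and is independent of $\xi_S$.

It follows that, with probability tending to one, $A_S$ occurs for some $S$ with $|S|=m/2+o(n)$. By rotational invariance, $\|\xi_S\|^2$ has mean $1-|S|/n$ and variance $O(1/n)$. This proves (i).

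(ii) Let $G$ have rows $g_h^\top$, and let $Z\subset\mathbb R^m$ be compact and convex. Apply Lemma 6 with $\|x\|=1$, $\|y\|\le1$, $\Psi=-\max_{z\in Z}y^\top z$ and $c=1$. The first min-max equals $\min_x\operatorname{dist}(Gx,Z)$, and the second is at least $\operatorname{dist}(g,Z)-\|g'\|$. Hence
$$\mathbb P(Gx\in Z\text{ for some unit }x)\le2\,\mathbb P\big(\operatorname{dist}(g,Z)\le\|g'\|+1\big). \tag{18}$$
Intersecting with growing balls extends (18) to closed convex sets.

Let $\mu=(2\pi)^{-1/2}$ and $0<\varepsilon<\mu$, and consider
$$Z_\pm=\Big\{z\ge0:\ \pm\Big(\frac1m\sum_hz_h-\mu\Big)\ge\varepsilon\Big\}.$$
Denote by $g_+$ and $g_-$ the positive and negative parts of $g$. For $z\ge0$, one has $\|g-z\|^2\ge\|g_-\|^2+\|g_+-z\|^2$. The entries of $g_+$ have mean $\mu$, so the law of large numbers gives
$$\operatorname{dist}(g,Z_\pm)^2\ge m\big(\tfrac12+\varepsilon^2-o(1)\big),\qquad\|g'\|^2=n(1+o(1)).$$
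If $\alpha(\frac12+\varepsilon^2)>1$, the right-hand side of (18) tends to zero for both sets.

With probability tending to one, the vector $b=\frac1m\sum_hg_h$ then satisfies
$$(\mu-\varepsilon)\|x\|\le\langle b,x\rangle\le(\mu+\varepsilon)\|x\|,\qquad x\in\mathcal C.$$
For unit vectors $x,x'\in\mathcal C$, this implies $\|x+x'\|\ge2(\mu-\varepsilon)/(\mu+\varepsilon)$, and hence $\|x-x'\|^2\le16\varepsilon/\mu$. It remains to take $\varepsilon$ small. ∎

These cones provide a finite sequence of measurements which turns the error by an angle $\pi/3$.

**Lemma 8.** *Let $\nu$ be irregular and $\dim H=\infty$. Let $W$ be a finite-dimensional subspace, $J\ge1$, $\tau\in(0,1)$ and $\vartheta_j=j\pi/(3J)$. If $U\perp W$ is a subspace of sufficiently large finite dimension, there exist integers $k_1<\dots<k_J$ and $k_J$ random regressors in $W\oplus U$, independent of the noise and of norm at most $\tau$, with the following property.*

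*Let $Y_j$ be the intersection of the first $k_j$ measurement sets. For every unit vector $\xi\in W$, with probability at least $1-\tau$ there are unit vectors $f\in U$ and $\xi_1,\dots,\xi_J\in\mathbb R_+\xi+U$ such that, for $j=1,\dots,J$:*

*(a) $2\xi_j\in Y_j$ and $\|\xi_j-(\cos\vartheta_j\,\xi+\sin\vartheta_j\,f)\|\le\tau$;*

*(b) $\sin\vartheta_j\,\|P_W[x]\|\le\cos\vartheta_j\,\langle x,f\rangle+\tau$ for all $x\in Y_j$ with $\|x\|\le1$.*

*Proof.* Components orthogonal to $W\oplus U$ play no role, so it is enough to work in $W\oplus U$. Write $x=x_W+x_U$.

*Parameters.* Set $\rho=\tau/6$, $c_j=\gamma\cot\vartheta_j$ and $\alpha_j=2/(1+c_j^2)$. Here $\gamma>0$ is so small that $c_1\le\rho$ and Lemma 7(ii) applies to $\alpha_1$ and $\rho$. Notice that $\alpha_1<\dots<\alpha_J<2$ and $1-\alpha_j/2=c_j^2/(1+c_j^2)$. Define
$$\Gamma x=\gamma x_W+x_U,\qquad\psi(g)=\Gamma g/\|\Gamma g\|.$$
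These parameters stay fixed while $d=\dim U\to\infty$, and $o(1)$ denotes terms tending to zero in probability.

For independent standard Gaussian vectors $g_1,\dots,g_{2d}$ and for $m\le2d$, consider the compact sets
$$\{x:\ \|x\|\le1,\ \langle\psi(g_h),x\rangle\ge-\sqrt\beta\ \text{ for }h\le m\}. \tag{19}$$
As $\beta\downarrow0$, they decrease to the corresponding sets with $\beta=0$. Hence $\beta\le d^{-2}$ can be fixed so that, with probability at least $1-1/d$, each of them lies within distance $1/d$ of its limit. Take $s$ and $T$ from Lemma 5, and let $a>0$ be the probability that a batch is nonvoid.

*Measurements.* Each batch uses the regressor $\sqrt\beta\,s\,\psi(g)$, with a new standard Gaussian vector $g$. Its norm is at most $1/d$. Let $k_j=T\lfloor\alpha_jd/a\rfloor$.

The number $m_j$ of nonvoid batches up to time $k_j$ has mean $\alpha_jd+O(1)$ and variance at most $2d$. Thus $m_j/d=\alpha_j+o(1)$. With probability at least $1-2d\beta$, all the nonvoid batches are one-sided.

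A slack larger than $s$ imposes no restriction in the ball of radius $1/\sqrt\beta\ge2$. In that ball, a void batch has no effect, while a one-sided batch imposes one inequality $\langle\psi(\pm g),x\rangle\ge-\zeta$ with $0\le\zeta\le\sqrt\beta$. The sign depends only on the noise. Conditionally on the noise, the signed vectors $g_1,g_2,\dots$ of these batches are therefore independent standard Gaussian vectors.

Let $\mathcal C_j=\{x:\langle g_h,x\rangle\ge0,\ h\le m_j\}$. By the choice of $\beta$ in (19), with probability tending to one:

- $Y_j$ contains every point of $\Gamma^{-1}\mathcal C_j$ of norm at most $2$;
- every point of $Y_j$ in the unit ball is within $1/d$ of a point of $\Gamma^{-1}\mathcal C_j$ in the unit ball.

*Geometry.* For a closed convex cone $\mathcal C$, the maximum of $\langle x,\xi\rangle$ over the points of $\mathcal C$ in the unit ball equals $\|P_{\mathcal C}[\xi]\|$. Applying Lemma 7(i) to arbitrarily fine finite nets of the unit sphere of $W$ gives
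$$\|x_W\|\le(c_j+o(1))\|x_U\|,\qquad x\in\mathcal C_j. \tag{20}$$
Applying it inside the subspace $\mathbb R\xi\oplus U$ shows that $\mathcal C_j$ contains a vector $(c_j+o(1))\xi+f_j$, where $f_j$ is a unit vector of $U$. Set $f=f_1$.

By (20), with probability tending to one every unit vector $x\in\mathcal C_1$ has $\|x_W\|\le\rho$, and so it is within $2\rho$ of $x_U/\|x_U\|$. Together with Lemma 7(ii), this gives
$$\big\|\,x_U/\|x_U\|-f\,\big\|\le5\rho,\qquad x\in\mathcal C_1\setminus\{0\}. \tag{21}$$

Let $\xi_j$ be the normalization of the vector $(\cot\vartheta_j+o(1))\xi+f_j\in\Gamma^{-1}\mathcal C_j$. Since $\mathcal C_j\subseteq\mathcal C_1$, inequality (21) gives (a) with error $5\rho+o(1)$.

If $\Gamma x\in\mathcal C_j$ and $\|x\|\le1$, then (20) gives $\|x_W\|\le\cot\vartheta_j\|x_U\|+o(1)$, and (21) gives $\|x_U\|\le\langle x,f\rangle+5\rho$. This proves (b) with error $5\rho+o(1)$.

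By rotational invariance in $W$, the probability of these events does not depend on $\xi$. Since $5\rho<\tau$, the claim holds for large $d$. ∎

**Theorem 2.** *Let $\nu$ be irregular and $\dim H=\infty$. For either algorithm, every network and every $\theta^\star$, there exist a common initial estimate and deterministic regressors with $\|\varphi_i(k)\|\le1$ such that, almost surely,*
$$X=\{\theta^\star\}\qquad\text{and}\qquad\lim_{k\to\infty}\|x_i(k)-\theta^\star\|>0,\quad i=1,\dots,N.$$

*Proof.* Only node 1 receives nonzero regressors. They are first chosen at random, and fixed at the end of the proof.

*Construction.* Fix an integer $l\ge1$ and an orthonormal basis of $H$. All nodes start from the first basis vector, which spans $W_0$. Thus $R=1$.

Stage $n=1,2,\dots$ uses the measurements of Lemma 8 with
$$W=W_{n-1},\qquad J=J_n=20\cdot2^{n+l},\qquad\tau=J_n^{-2}.$$
The space $U=U_n$ is spanned by the next unused basis vectors, and $W_n=W_{n-1}\oplus U_n$. Different stages are independent.

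After each time $k_j$, a pause of more than $c_0/\tau^2$ zero regressors is inserted. By Lemma 1(ii), the pause contains a time $\kappa_j$ with $r(\kappa_j)\le\tau$. Let $\kappa_0$ be the time at which the stage starts.

*One stage.* For a unit vector $p$, define
$$\Phi(k,p)=\sum_iv_i\|x_i(k)-2p\|^2=V(k)+4-4\langle\bar x(k),p\rangle.$$
Suppose that the previous stages have produced a unit vector $\xi_0=\xi\in W$ with $2\xi\in X_1(\kappa_0)$. For the first stage, $\xi$ is the initial estimate and $\Phi(0,\xi)=1$. Call the stage *successful* if (a) and (b) hold for this $\xi$. Given the past, this has probability at least $1-\tau$.

Consider a successful stage. The earlier regressors lie in $W$, and $P_W[2\xi_j]$ belongs to the segment joining $0$ and $2\xi$. Hence $2\xi_j$ satisfies the earlier constraints as well, and $2\xi_j\in X_1(\kappa_j)$. By Lemma 1(i), for $0\le j<J$,
$$\Phi(\kappa_{j+1},\xi_{j+1})\le\Phi(\kappa_j,\xi_{j+1})=\Phi(\kappa_j,\xi_j)+4\langle\bar x(\kappa_j),\xi_j-\xi_{j+1}\rangle. \tag{22}$$

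Put $\chi=\pi/(3J)$ and
$$p_j=\cos\vartheta_j\,\xi+\sin\vartheta_j\,f,\qquad p_j^\perp=-\sin\vartheta_j\,\xi+\cos\vartheta_j\,f,$$
so that $p_{j+1}=\cos\chi\,p_j+\sin\chi\,p_j^\perp$. One has $\langle\bar x(\kappa_j),p_j^\perp\rangle\ge-2\tau$. For $j\ge1$, this follows from (b) applied to $x_1(\kappa_j)$. For $j=0$, it holds because $\bar x(\kappa_0)\in W$.

Therefore $\langle\bar x(\kappa_j),p_j-p_{j+1}\rangle\le\chi^2/2+2\tau$. By (a), the last term of (22) is at most $2\chi^2+16\tau$. Summing over $j$ gives
$$\Phi(\kappa_J,\xi_J)\le\Phi(\kappa_0,\xi_0)+19/J. \tag{23}$$
The function $\Phi(\cdot,\xi_J)$ does not increase during the rest of the pause, and $\xi_J$ is handed to the next stage.

*All stages.* With probability at least $1-\sum_nJ_n^{-2}>\frac12$, every stage is successful. Since $\sum_n19/J_n<1$, inequality (23) then gives $\Phi\le2$ at the end of every stage. As $\Phi\ge(2-\sqrt V)^2$, it follows that $V_\infty\ge(2-\sqrt2)^2>0$.

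Regardless of success, apply Lemma 8(b) at each stage with $j=J$ and a deterministic $\xi$. By the Borel–Cantelli lemma, almost surely every $x\in X$ with $\|x\|\le1$ satisfies
$$\tfrac{\sqrt3}2\|P_{W_{n-1}}[x]\|\le\tfrac12\|P_{U_n}[x]\|+J_n^{-2}$$
for all large $n$. Letting $n\to\infty$ gives $x=0$. Since $X$ is convex and contains the origin, $X=\{0\}$.

*Probability one.* Write $H$ as an orthogonal sum of infinite-dimensional subspaces $H_1,H_2,\dots$. In $H_l$, take an independent copy of the construction with parameter $l$. Multiply its initial estimate by $2^{-l}$ and its regressors by $2^l$. This rescales the run by $2^{-l}$, and the regressors still have norm at most one. Add the initial estimates and interleave the sequences of regressors.

The feasible sets are products over $l$, so the algorithm acts separately on each $H_l$. For one copy, the measurements of the others are additional zero regressors, which do not affect the argument above. Thus $X=\{0\}$ almost surely.

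The events that all stages of copy $l$ are successful are independent, and each has probability greater than $\frac12$. Almost surely one of them occurs, and then $\lim_k\|x_i(k)\|^2=V_\infty>0$. By Fubini's theorem, almost every realization of the regressors has the stated property. ∎

**Corollary 2.** *Fix an algorithm and a network. Inequality (17) holds with one finite constant $C$ for all finite-dimensional spaces, all regressors and all $x_0$ if and only if $\nu$ is regular.*

*Proof.* Sufficiency is Corollary 1. If $\nu$ is irregular, run only the first stage of the above construction, with $J$ large, followed by zero regressors. This takes place in a finite-dimensional space.

With probability at least $1-J^{-2}$, inequality (23) gives $\|\hat x-2\xi_J\|^2\le1+19/J$. Since $\|\hat x\|\le1$, it follows that $2\|\hat x-\xi_J\|^2\le19/J$. As $J\to\infty$, one gets $\mathbb E\|\hat x\|^2\to1=\|x_0\|^2$, whereas $\mathbb E\|\hat x-x_0\|^2\to2-2\cos(\pi/3)=1$. This contradicts (17) for any fixed $C$. ∎

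## 4 Application to kernel regression models

Let $H$ be the reproducing kernel Hilbert space of a bounded continuous kernel $\mathcal K$ on $\mathbb R^q$, and let $\theta^\star\in H$ be a field monitored by a sensor network. Node $i$ measures
$$y_i(k)=\theta^\star(p_i(k))+w_i(k).$$
Its sampling positions $p_i(k)$ are independent and identically distributed with support $\Omega_i$, and they are independent of the noise. This is model (3) with $\varphi_i(k)=\mathcal K(p_i(k),\cdot)$. Each projection is a finite quadratic program, although the number of kernel terms in an estimate grows with time.

**Corollary 3.** *Let $\nu$ be regular, with $\pm1$ in its support. Assume that no nonzero element of $H$ vanishes on $\bigcup_i\Omega_i$. Then, for both algorithms and every node, almost surely*
$$\lim_{k\to\infty}\|x_i(k)-\theta^\star\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\ \sup_{p\in\mathbb R^q}|x_i(k)(p)-\theta^\star(p)|=0.$$

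*Proof.* Almost surely, the pairs $(p_i(k),w_i(k))$ are dense in $\Omega_i\times\operatorname{supp}\nu$. By continuity, every $\theta\in X$ then satisfies $|\theta(p)-\theta^\star(p)\pm1|\le1$ for all $p\in\Omega_i$ and both signs. Hence $\theta=\theta^\star$ on $\bigcup_i\Omega_i$, and $X=\{\theta^\star\}$.

Theorem 1 and Remark 3 give the first limit. The second follows from $|x(p)|\le\sqrt{\mathcal K(p,p)}\,\|x\|$. ∎

For the Gaussian kernel, the elements of $H$ are real analytic, so it is enough that one set $\Omega_i$ has an interior point. With uniform noise, every node then recovers the field uniformly on the whole of $\mathbb R^q$. No step size or regularization is involved, and no assumption on $\theta^\star$ is needed beyond membership in $H$. Weak convergence alone would not exclude an error shaped as a bump of constant height which drifts away from the sensors.

## 5 Conclusions

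The interpolatory algorithms of [4] have been analyzed for linear measurements of a Hilbert space parameter. With independent, identically distributed errors, condition (2) is necessary and sufficient for almost sure norm convergence under all regressors. The answer is the same for the two algorithms and for all networks. Sufficiency rests on a bound for the variance of the estimate in terms of the decrease of the squared error. Necessity rests on thin random cones, which turn the error while reducing its norm by an arbitrarily small amount.

Some questions remain open. Regressors which depend on past errors, as in autoregressive identification, are not covered by Theorem 1. The regressors in Theorem 2 are far from stationary, and it has not been determined whether irregular noise can also prevent norm convergence under independent, identically distributed regressors.

## References

[1] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: an overview," *Automatica*, vol. 27, 1991.

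[2] E.-W. Bai, H. Cho and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, 1998.

[3] Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis," arXiv:2309.14648.

[4] F. Farina, A. Garulli and A. Giannitrapani, "Distributed interpolatory algorithms for set membership estimation," *IEEE Trans. Automat. Control*, vol. 64, pp. 3817–3822, 2019; arXiv:1804.01359.

[5] F. Farina, A. Garulli and A. Giannitrapani, "An interpolatory algorithm for distributed set membership estimation in asynchronous networks," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[6] L. M. Bregman, "The method of successive projection for finding a common point of convex sets," *Soviet Math. Dokl.*, vol. 6, 1965.

[7] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, 2004.

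[8] H. H. Bauschke and T. T. Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829.

[9] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Rev.*, vol. 38, 1996.

[10] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston J. Math.*, vol. 3, 1977.

[11] P. A. Borodin and E. Kopecká, "Convergence of remote projections onto convex sets," *Pure Appl. Funct. Anal.*, 2023.

[12] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, 2004.

[13] S. Theodoridis, K. Slavakis and I. Yamada, "Adaptive learning in a world of projections," *IEEE Signal Process. Mag.*, vol. 28, 2011.

[14] C. A. De Bernardi and E. Miglierina, "A variational approach to the alternating projections method," arXiv:1907.13402.

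[15] H. Ando, Y. Miyamoto and N. Ozawa, "Proof of the Paszkiewicz conjecture about a product of positive contractions," arXiv:2405.10770.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, 1987.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," in *Proc. Conference on Learning Theory*, 2015.

[20] T. M. Cover and B. Efron, "Geometrical probability and random points on a hypersphere," *Ann. Math. Statist.*, vol. 38, 1967.

[21] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.
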